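# Tight Volume Bounds for $\ell_0$ Attacks Through a Linear Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifiers for few-pixel attacks reason, in effect, about the convex hull of an $\ell_0$-ball. In input space, the ball occupies none of the volume of its hull. However, a network reads its input through a linear map, under which a spurious input may coincide with a real attack. We determine exactly how often this must happen. After any linear layer of rank $m\le t$, the $\ell_0$-ball of radius $t$ fills at least a fraction $t(t-1)\cdots(t-m+1)/t^m$ of its hull. More generally, for all $m$ and $t$, we find the worst-case distribution of the number of pixels needed to produce a random point of the hull's image. Its mean is below $m/(1-e^{-m/t})$. These bounds are tight and do not depend on the weights, the image size, or the number of channels. We also find the smallest fraction that the hull can fill of its enclosing $\ell_1$-like polytope after the layer. It approaches one once $m$ passes $t\ln t$.

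## 1 Introduction

Changing a handful of pixels can change the decision of an image classifier (Su, Vargas, and Sakurai 2019). Several verifiers prove that no such attack exists around a given image (Shapira et al. 2024; Deng et al. 2026). They rely on linear bounds, which cannot tell a perturbation space from its convex hull.

Shapira and Drachsler-Cohen (2025) characterize the convex hull of the $\ell_0$-ball as a box intersected with an $\ell_1$-like polytope. They prove that the hull and this polytope have almost the same volume for large images, yet observe that the two give very different bounds. The ball itself has volume zero. These volumes are measured in input space, whereas a layer, or a group of neurons that is relaxed jointly (Singh et al. 2019), sees only a linear image of the input. We therefore ask: *after a linear layer, how much of the convex hull comes from real few-pixel attacks?*

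We answer this for every radius $t$ and rank $m$. Draw a uniform point from the image of the hull, and count the fewest pixels that an attack must change to produce it. We prove that this count is stochastically at most
$$\lceil tX_1\rceil+\dots+\lceil tX_m\rceil ,$$
where $X$ is uniform in the standard simplex. A sum-pooling layer attains this law.

The best earlier guarantee that we know is the Shapley–Folkman argument. It shows that $t+m-1$ pixels always suffice, and hence that $t$ pixels reach a fraction $(1-\frac{m-1}{t})^m$ when $m\le t$. For $m=t$, we improve this fraction by a factor of $m!$, and we show that $1.59t$ pixels, rather than $2t-1$, reach almost every point as $t$ grows.

We then compare the hull with the $\ell_1$-like polytope after the layer. Their worst-case volume ratio is given by the input-space formula, with the input dimension replaced by the rank. For a single neuron it is only $1/t$.

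This paper contributes:

- The exact worst-case share of the hull's image reached by $s$-pixel attacks, for all $s$, $t$, and $m$.
- A mixed-volume inequality for the union of all sums of $t$ out of $k$ convex sets.
- The exact worst-case volume ratio between the images of the hull and of the $\ell_1$-like polytope.

## 2 Preliminaries

This section defines the sets we compare and recalls mixed volumes.

**Perturbation spaces.** An image $\bar x$ has $k$ pixels with $d$ channels each. It lies in $\mathcal D=\prod_{i=1}^k\mathcal D_i$, where each $\mathcal D_i\subset\mathbb R^d$ is a full-dimensional box. The ball $\mathcal B_0^t(\bar x)$ consists of the inputs in $\mathcal D$ that differ from $\bar x$ in at most $t$ pixels. The $\ell_1$-like polytope $\widetilde{\mathcal B}^t(\bar x)$ of Shapira and Drachsler-Cohen (2025) is the dilation of $Conv(\mathcal B_0^1(\bar x))$ by a factor $t$ about $\bar x$.

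**Linear layers.** Let $W$ be a linear map of rank $m\ge1$. We identify its range with $\mathbb R^m$, which does not affect volume ratios. Pixel $i$ can shift the layer's output by any vector in $K_i=W(\mathcal D_i-\bar x_i)$, a compact convex set containing $0$. For any compact convex sets $K_1,\dots,K_k\subset\mathbb R^m$ containing $0$, define
$$U_l=\bigcup_{|S|\le l}\ \sum_{i\in S}K_i,\qquad Z_l=Conv(U_l),$$
with $Z_l=\{0\}$ for $l\le0$. The map $y\mapsto W(y-\bar x)$ sends the ball, its hull, and the polytope onto $U_t$, $Z_t$, and $tZ_1$, respectively.

Write $h_K(\nu)=\max_{x\in K}\nu\cdot x$, and let $K^\nu$ be the face on which the maximum is attained. Let $h_{(l)}(\nu)\ge0$ be the $l$-th largest of the numbers $h_{K_i}(\nu)$, or $0$ if $l>k$. The polytope $\{u\in[0,1]^k\mid\sum u_i\le l\}$ has $0/1$ vertices, so
$$Z_l=\Big\{\sum_i u_ix_i\ \Big|\ x_i\in K_i,\ u_i\in[0,1],\ \sum_i u_i\le l\Big\},\qquad h_{Z_l}=h_{(1)}+\dots+h_{(l)}.\tag{1}$$
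The second formula is the top-$t$ rule of bound propagation. It is concave in $l$, which gives, for $1\le l\le b$,
$$\tfrac1bZ_b\subseteq\tfrac1lZ_l,\qquad (1-p)Z_{l-1}+pZ_{b+1}\subseteq Z_l\quad\text{for }p=\tfrac1{b-l+2}.\tag{2}$$

**Mixed volumes.** We use three facts about the mixed volume $V$ of $m$ compact convex sets in $\mathbb R^m$ (Schneider 2014, Section 5.1).

- **(M1)** $V$ is nonnegative, symmetric, continuous, and translation invariant. It is monotone and Minkowski linear in each argument, and $V(K,\dots,K)=\text{vol}(K)$.
- **(M2)** $V=0$ if some $q$ arguments lie in translates of one subspace of dimension less than $q$.
- **(M3)** For polytopes and $m\ge2$,
$$V(P_1,\dots,P_m)=\frac1m\sum_{\|\nu\|=1}h_{P_1}(\nu)\,v(P_2^\nu,\dots,P_m^\nu),$$
where $v$ is the mixed volume in $\nu^\perp$. Only finitely many terms are nonzero.

Finally, $X$ is uniform in $\{x\in[0,\infty)^m\mid\sum x_q\le1\}$, and $x_+=\max(x,0)$. The Irwin–Hall distribution function is
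$$\Phi_m(x)=\text{vol}\Big\{u\in[0,1]^m\ \Big|\ \sum_q u_q\le x\Big\}=\frac1{m!}\sum_{q=0}^m(-1)^q\binom mq(x-q)_+^m .$$

## 3 The $\ell_0$-Ball Inside Its Convex Hull

In this section, we bound the part of $Z_t$ that is reached by attacks on $s$ pixels.

### 3.1 The Worst-Case Layer

**Illustration.** Take six black pixels with range $[0,1]$ and two neurons, each summing three of the pixels. For $t=3$, the set $Z_3$ is the triangle $z_1,z_2\ge0$, $z_1+z_2\le3$. Producing $z$ takes $\lceil z_1\rceil+\lceil z_2\rceil$ pixels. Thus, up to area zero, $U_3$ is a staircase of three unit squares, and it fills $2/3$ of the triangle. It misses three small pockets along the long edge.

**General case.** The *pooling layer* has $m$ neurons, each summing one channel over its own group of $t$ black pixels. Here $Z_t=\{z\ge0\mid\sum z_q\le t\}$, and producing $z$ takes $\sum\lceil z_q\rceil$ pixels. There are $\binom{j+m-1}{m-1}$ unit cubes whose lowest corner has coordinate sum $j$. Each meets $Z_t$ in volume $\Phi_m(t-j)$, and its interior points take $j+m$ pixels. Hence $s$ pixels reach the fraction
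$$\gamma_{m,t}(s)=\Pr\Big[\sum_{q=1}^m\lceil tX_q\rceil\le s\Big]=\frac{m!}{t^m}\sum_{j=0}^{s-m}\binom{j+m-1}{m-1}\Phi_m(t-j).\tag{3}$$
For $s\le t$, all these cubes lie inside $Z_t$, so $\gamma_{m,t}(s)=s(s-1)\cdots(s-m+1)/t^m$.

**Theorems.** Our main result says that no layer is worse than the pooling layer.

**Theorem 1.** *Let $K_1,\dots,K_k\subset\mathbb R^m$ be compact convex sets containing $0$. For all integers $s,t\ge1$,*
$$\text{vol}(U_s\cap Z_t)\ \ge\ \gamma_{m,t}(s)\,\text{vol}(Z_t).$$
*For every $m$ and $t$, the pooling layer attains equality for all $s$.*

For $s=t$, we prove a stronger inequality.

**Theorem 2.** *Under the same assumptions, if $t\ge m$, then*
$$\text{vol}(U_t)\ \ge\ V(Z_t,Z_{t-1},\dots,Z_{t-m+1})\ \ge\ \frac{t(t-1)\cdots(t-m+1)}{t^m}\,\text{vol}(Z_t).$$

### 3.2 Bounding the Pockets

We cover the unreachable part of $Z_t$ by pockets. We then write the volumes of $Z_t$ and of the pockets as mixed volumes, and change their arguments until every pocket vanishes.

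Assume for now that $m\ge2$ and $s\ge\max(t,m)$. By Lemma 1 (appendix), we may also assume that the sets are *generic*. This means that $K_i=Conv(\{0\}\cup A_i)$ for finite sets $A_i$, and that the coordinates of all their points are algebraically independent over $\mathbb Q$.

**Pockets.** Given $\theta\in\mathbb R^m$, let
$$J=\{i\mid h_{K_i}(\theta)>1\},\qquad R=\{i\mid h_{K_i}(\theta)=1\},$$
and write $j=|J|$, $r=|R|$, and $F_i=K_i^\theta$. For $l\ge j$, define the polytope
$$C_l(\theta)=\sum_{i\in J}F_i+\Big\{\sum_{i\in R}u_if_i\ \Big|\ f_i\in F_i,\ u_i\in[0,1],\ \sum_{i\in R} u_i\le l-j\Big\}.$$
For $l<j$, set $C_l(\theta)=C_j(\theta)$.

We call $\theta$ *critical* if $j<t$, $j+r>s$, and $\text{vol}(C_t(\theta))>0$. In that case, $C_t(\theta)$ is a *pocket*. By Lemma 3 (appendix), there are finitely many critical vectors, they have distinct directions, and their pockets cover $Z_t\setminus U_s$ up to a null set.

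For a multiset $I=(l_1,\dots,l_m)$ of integers, define
$$\mathsf Z(I)=V(Z_{l_1},\dots,Z_{l_m}),\qquad \mathsf P(I)=\sum_{\theta\text{ critical}}V(C_{l_1}(\theta),\dots,C_{l_m}(\theta)),\qquad \pi(I)=\prod_{q}(l_q)_+ .$$
For a multiset $T$, we write $Z_T$ and $C_T$ for the corresponding lists of sets, and $Z_T^\nu$ and $C_T^\nu$ for their faces.

**The index process.** Start from $I_0=(t,\dots,t)$. While some entry is repeated, let $l$ be the largest repeated entry and $b$ the largest entry. Remove one copy of $l$, leaving a multiset $T$, and replace it as follows.

- If $b<s$, take a *balanced step*: insert $b+1$ with probability $p=1/(b-l+2)$, and insert $l-1$ otherwise. The inserted entry has mean $l$.
- If $b=s$, take a *lowering step*: insert $l-1$.

By induction, before each step the state consists of $b,b-1,\dots,l+1$ once each, at least two copies of $l$, and possibly some copies of $l-1$. Its values always form an interval containing $t$, so they stay within $m-1$ of $t$. At most $m-1$ steps raise $b$, and every other step decreases the sum of the entries. Thus the process ends after a bounded number of steps.

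Let $I_1$ be the state after all balanced steps, and let $I_2$ be the final state. The latter consists of $m$ consecutive integers, none above $s$.

*Proof of Theorems 1 and 2.* We follow $\mathsf Z$ and $\mathsf P$ along the process. In a step with $l\le j$, the entries above $j$ are distinct both before and after the step. By Lemma 4(a) (appendix), such a $\theta$ contributes zero to $\mathsf P$ at both times. So in each step only the critical vectors with $j<l$ matter. For these, all entries of $T$ lie in $[j,s]$.

- **A balanced step preserves $\mathsf P$ and does not increase $\mathsf Z$, in expectation.** By Lemma 4(b), the function $n\mapsto V(C_n,C_T)$ has constant increments on $l-1\le n\le b+1$. This gives the claim for $\mathsf P$. For $\mathsf Z$, use (2) and (M1) if $l\ge1$. If $l\le0$, then $Z_T$ includes $\{0\}$, so $\mathsf Z$ vanishes before and after the step.

- **A lowering step decreases $\mathsf P$ by at most as much as $\mathsf Z$.** By (1) and (M3), the decrease of $\mathsf Z$ is
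$$\frac1m\sum_\nu h_{(l)}(\nu)\,v(Z_T^\nu),$$
a sum of nonnegative terms. By Lemma 4(b), the contribution of $\theta$ to $\mathsf P$ decreases by $v(C_T^\theta)/(m\|\theta\|)$. Since $j<l<j+r$, we have $h_{(l)}(\theta)=1$. By Lemma 4(c), we have $v(C_T^\theta)\le v(Z_T^\theta)$. So this decrease is at most the term for $\nu=\theta/\|\theta\|$. Different critical vectors use different terms.

- **Combining the steps.** Lemma 4(a) gives $\mathsf P(I_2)=0$. Writing $M=\mathsf P(I_0)$ for the total volume of the pockets, we obtain
$$\text{vol}(Z_t\setminus U_s)\le M=\mathbb E\,\mathsf P(I_1)\le\mathbb E[\mathsf Z(I_1)-\mathsf Z(I_2)]\le\text{vol}(Z_t)-\mathbb E\,\mathsf Z(I_2).\tag{4}$$
If $s=t$, every step is a lowering step, and $I_2=(t,\dots,t-m+1)$. This proves the first inequality of Theorem 2. The second follows from (2).

- **The constant in Theorem 1.** Let $Y=(s,\dots,s-m+1)$ and $\kappa=\mathsf Z(Y)/\pi(Y)$. By (2), the ratio $\mathsf Z(I)/\pi(I)$ is nonincreasing in each entry, as long as all entries are positive. We claim that
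$$\mathsf Z(I_2)\ge\kappa\,\pi(I_2),\qquad \mathsf Z(I_1)-\mathsf Z(I_2)\le\kappa\,(\pi(I_1)-\pi(I_2)).\tag{5}$$
If the process reaches $b=s$, then $I_2=Y$ and $I_1\ge Y$ entrywise, which gives both inequalities. Otherwise, $I_1=I_2\le Y$ entrywise. Both inequalities again follow, with $\pi(I_2)=0$ if some entry is not positive.

  Let $\gamma=\gamma_{m,t}(s)$. Lemma 5 (appendix) shows that $\mathbb E\,\pi(I_1)=t^m$ and $\mathbb E\,\pi(I_2)=\gamma t^m$. So (4) and (5) give
$$M\le(1-\gamma)\kappa t^m,\qquad \text{vol}(Z_t)-M\ge\gamma\kappa t^m .$$
Hence $\gamma M\le(1-\gamma)(\text{vol}(Z_t)-M)$, that is, $M\le(1-\gamma)\text{vol}(Z_t)$.

- **The remaining cases.** If $m=1$, then $U_t=Z_t$, so Theorem 2 and the case $s\ge t$ of Theorem 1 are immediate. If $s<m$, then $\gamma_{m,t}(s)=0$. If $m\le s<t$, then $U_s\subseteq Z_t$, and Theorem 2 with (2) gives
$$\text{vol}(U_s)\ge V(Z_s,\dots,Z_{s-m+1})\ge\frac{s(s-1)\cdots(s-m+1)}{t^m}\,\text{vol}(Z_t).\qquad\blacksquare$$

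### 3.3 Consequences

**Attacks within the budget.** The constant $\gamma_{m,t}(t)$ is the probability that $m$ uniform draws from $t$ values are distinct. It is at least $1-\binom m2/t$, and it tends to $e^{-c^2/2}$ when $m/\sqrt t\to c$. Thus the ball nearly fills its hull after every rank-$m$ layer precisely when $m=o(\sqrt t)$.

**Attacks beyond the budget.** Let $\sigma(z)$ be the least $s$ with $z\in U_s$, and let $z$ be uniform in $Z_t$. Since $\Pr[X_1>x]=(1-x)^m$, Theorem 1 gives
$$\mathbb E\,\sigma(z)\ \le\ m\sum_{i=0}^{t-1}\Big(1-\frac it\Big)^m\ <\ \frac m{1-e^{-m/t}} .\tag{6}$$
The first inequality is tight.

The last expression is also a sharp threshold. Write $X_q=\xi_q/(\xi_0+\dots+\xi_m)$ with independent standard exponential variables $\xi_q$. If $t\to\infty$ and $m/t\to c\in(0,\infty)$, the law of large numbers gives, in probability,
$$\frac1t\sum_q\lceil tX_q\rceil\ \to\ c\,\mathbb E\lceil \xi_1/c\rceil=\frac c{1-e^{-c}} .$$
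So $\gamma_{m,t}(s)$ tends to $1$ if $s/t$ has a limit above this value, and to $0$ if it has a limit below it.

**Robust networks.** Theorem 1 limits the volume of the false counterexamples that convexification can introduce.

**Observation 1.** *If a network $y\mapsto\varphi(W(y-\bar x))$ is robust in $\mathcal B_0^s(\bar x)$, then $\varphi$ assigns the label of $\bar x$ to at least a fraction $\gamma_{m,t}(s)$ of $Z_t$. No larger constant holds for all ReLU networks.*

For the second claim, take the pooling layer, and let $\varphi(z)$ output the two scores $\epsilon$ and $\text{dist}_\infty(z,U_s)$. These are continuous and piecewise linear, so a ReLU network computes them. This network is robust in $\mathcal B_0^s(\bar x)$, and the correctly labeled fraction tends to $\gamma_{m,t}(s)$ as $\epsilon\to0$.

## 4 The Convex Hull Inside the $\ell_1$-Like Polytope

In this section, we compare $Z_t$ with $tZ_1$. Here the answer depends on the number of channels.

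Split the coordinates of $X$ into blocks of size $d$, with one smaller block if $d$ does not divide $m$. Let $\rho_d(m,t)$ be the probability that every block has sum at most $1/t$. For single-channel inputs,
$$\rho_1(m,t)=\frac{m!}{t^m}\Phi_m(t)=\sum_{q=0}^{t-1}(-1)^q\binom mq\Big(1-\frac qt\Big)^m .$$

**Theorem 3.** *For every $d$-channel image $\bar x$ and every $W$ of rank $m$,*
$$\text{vol}\big(W\,Conv(\mathcal B_0^t(\bar x))\big)\ \ge\ \rho_d(m,t)\ \text{vol}\big(W\,\widetilde{\mathcal B}^t(\bar x)\big).$$
*For every $\bar x$, equality holds when $W$ selects the first $m$ input coordinates, listed pixel by pixel.*

*Proof.* Triangulate the facets of $Z_1$ that do not contain $0$, using only vertices of $Z_1$. This splits $tZ_1$ into simplices $t\cdot Conv(0,w_1,\dots,w_m)$ with disjoint interiors.

Fix one such simplex, and assign each $w_q$ to a pixel $i$ with $w_q\in K_i$. The $w_q$ are linearly independent, so each pixel receives at most $d$ of them. A uniform point of the simplex is $t\sum_qX_qw_q$. By (1), it lies in $Z_t$ whenever the $X_q$ assigned to each pixel sum to at most $1/t$. By Lemma 6 (appendix), this has probability at least $\rho_d(m,t)$.

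Now let $W$ be the stated projection, keeping $d_i\ge1$ channels of each selected pixel $i$. Consider an orthant that meets $Z_1$ in positive volume, and rescale the axes so that each channel ranges over $[0,1]$. Let $u_i$ be the largest channel of pixel $i$. In this orthant, $tZ_1$ is given by $\sum u_i\le t$, and $Z_t$ adds the constraints $u_i\le1$. For a uniform point of $tZ_1$, the vector $u$ has density proportional to $\prod u_i^{d_i-1}$. Thus $u/t$ has the law of the block sums of $X$, and the ratio is $\rho_d(m,t)$. $\blacksquare$

**The transition.** A union bound gives
$$1-\rho_d(m,t)\le\lceil m/d\rceil\,\Pr[\text{Bin}(m,1/t)<d].$$
For $t\ge2$, the events $X_q>1/t$ are pairwise negatively correlated, because $(1-2/t)^m\le(1-1/t)^{2m}$. Chebyshev's inequality then gives
$$\rho_d(m,t)\le\rho_1(m,t)\le\frac1{m(1-1/t)^m}.$$
So for fixed $d$ and $m\sim c\,t\ln t$ with $t\to\infty$, the ratio tends to $1$ if $c>1$ and to $0$ if $0<c<1$.

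## 5 Comparison

Table 1 evaluates our formulas for $t=6$, the largest radius in the benchmarks of Shapira and Drachsler-Cohen (2025).

| Rank $m$ | Share of $Z_6$ reached by 6 pixels | Mean pixels needed | Share of $6Z_1$ filled by $Z_6$ |
|---|---|---|---|
| 1 | 1 (1) | 3.50 (6) | 0.167 |
| 2 | 0.833 (0.694) | 5.06 (7) | 0.056 |
| 3 | 0.556 (0.296) | 6.13 (8) | 0.028 |
| 4 | 0.278 (0.063) | 7.02 (9) | 0.019 |
| 6 | 0.015 (0.00002) | 8.64 (11) | 0.015 |
| 20 | 0 | 20.53 (25) | 0.534 |
| 50 | 0 | 50.01 (55) | 0.995 |

*Table 1: Worst-case values over all images and layers, rounded. The Shapley–Folkman guarantees are in parentheses. The last column is for $d=1$.*

The last column reconciles the two findings recalled in the introduction. For $m=kd$, Theorem 3 gives the input-space ratio, which is close to one. However, bound propagation optimizes one linear function at a time, and $\rho_d(1,t)=1/t$ however large the image is.

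The table also concerns verifiers that relax a few first-layer neurons jointly. For two or three neurons, real attacks reach most of the hull, while the hull may fill only a few percent of the polytope. These are statements about volume, and we make no claim about verification time.

## 6 Related Work

Chiang et al. (2020) and Xu et al. (2020) bound linear functions over $\ell_0$-balls. Shapira and Drachsler-Cohen (2025) extend this rule and compute the input-space volumes, which are the case $m=kd$ of Theorem 3. Deng et al. (2026) combine the rule with combinatorial branching. These works do not measure the joint image of the ball under several neurons.

The Shapley–Folkman lemma (Starr 1969) underlies many results on the near-convexity of Minkowski sums, surveyed by Fradelizi et al. (2018). Askari, d'Aspremont, and El Ghaoui (2022) use it to round relaxed sparse programs of rank $m$ to solutions with $t+m+2$ nonzero entries.

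The closest volume estimate is due to Fradelizi, Lángi, and Zvavitch (2022), who study the $t$-fold sum of one star-shaped set. They compute the volume of the staircase, and they use the triangulation that we borrow for Theorem 3. Their argument yields the constant $\gamma_{m,t}(t)$ when summands may be reused, in which case $Z_t=tZ_1$. An attacker can use each pixel only once, so $Z_t$ is generally not a dilate of $Z_1$ and that argument does not apply.

Our pockets are truncated cells of a mixed subdivision (Huber and Sturmfels 1995). For segments, such cells and their connection with Eulerian numbers are studied by Galashin, Postnikov, and Williams (2022); see also Edelsbrunner, Garber, and Saghafian (2024). The balanced steps are a form of the growth model of Diaconis and Fulton (1991). Babson and Steingrímsson (2012) and Petrov (2018) use such random walks to compute the mixed volumes of hypersimplices introduced by Postnikov (2009). We cap the walk and apply it to arbitrary convex sets, where it gives an inequality for the hulls and an identity for the pockets. The exchange in Lemma 6 is an instance of stochastic majorization (Nevius, Proschan, and Sethuraman 1977).

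## 7 Conclusion

Among all linear layers of a given rank, sum pooling is the one for which few-pixel attacks cover the least of their convex hull. This gives the exact worst-case law of the number of pixels behind a random point of the relaxation. In the worst case, the ball nearly fills its hull for ranks well below $\sqrt t$, and the hull nearly fills the $\ell_1$-like polytope for ranks beyond $t\ln t$.

## References

- Askari, A.; d'Aspremont, A.; and El Ghaoui, L. 2022. Approximation bounds for sparse programs. arXiv:2102.06742.
- Babson, E.; and Steingrímsson, E. 2012. Random walks and mixed volumes of hypersimplices. arXiv:1207.5022.
- Chiang, P.; et al. 2020. Certified defenses for adversarial patches. *ICLR*.
- Deng, R.; He, Y.; Li, L.; and Wang, Y. 2026. FocusBranch: Combinatorial branch-and-bound for $\ell_0$ neural network robustness verification. arXiv:2611.12024.
- Diaconis, P.; and Fulton, W. 1991. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino* 49.
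- Edelsbrunner, H.; Garber, A.; and Saghafian, M. 2024. On spheres with $k$ points inside. arXiv:2410.21204.
- Fradelizi, M.; Lángi, Z.; and Zvavitch, A. 2022. Volume of the Minkowski sums of star-shaped sets. arXiv:1910.06146.
- Fradelizi, M.; Madiman, M.; Marsiglietti, A.; and Zvavitch, A. 2018. The convexification effect of Minkowski summation. arXiv:1704.05486.
- Galashin, P.; Postnikov, A.; and Williams, L. 2022. Higher secondary polytopes and regular plabic graphs. arXiv:1909.05435.
- Huber, B.; and Sturmfels, B. 1995. A polyhedral method for solving sparse polynomial systems. *Math. Comp.* 64.
- Nevius, S. E.; Proschan, F.; and Sethuraman, J. 1977. Schur functions in statistics II: Stochastic majorization. *Ann. Statist.* 5.
- Petrov, F. 2018. Combinatorial and probabilistic formulae for divided symmetrization. *Discrete Math.* 341.
- Postnikov, A. 2009. Permutohedra, associahedra, and beyond. *IMRN*.
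- Schneider, R. 2014. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition. Cambridge University Press.
- Shapira, Y.; and Drachsler-Cohen, D. 2025. Tight robustness certification through the convex hull of $\ell_0$ attacks. arXiv:2511.10576.
- Shapira, Y.; Wiesel, N.; Shabelman, S.; and Drachsler-Cohen, D. 2024. Boosting few-pixel robustness verification via covering verification designs. *CAV*.
- Singh, G.; Ganvir, R.; Püschel, M.; and Vechev, M. 2019. Beyond the single neuron convex barrier for neural network certification. *NeurIPS*.
- Starr, R. M. 1969. Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37.
- Su, J.; Vargas, D. V.; and Sakurai, K. 2019. One pixel attack for fooling deep neural networks. *IEEE Trans. Evol. Comput.* 23.
- Xu, K.; et al. 2020. Automatic perturbation analysis for scalable certified robustness and beyond. *NeurIPS*.

## Appendix: Proofs

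**Lemma 1.** *If the inequalities of Theorems 1 and 2 hold for generic sets, they hold for all compact convex sets containing $0$.*

*Proof.* Approximate each $K_i$ within Hausdorff distance $\epsilon$ by $Conv(\{0\}\cup A_i)$ with $A_i$ finite. We can make the coordinates algebraically independent by choosing them one at a time, each outside a countable set.

The approximating versions of $U_s$ and $Z_t$ lie in the closed $k\epsilon$-neighborhoods of $U_s$ and $Z_t$. As $\epsilon\to0$, the intersection of these neighborhoods decreases to $U_s\cap Z_t$. Hence $\text{vol}(U_s\cap Z_t)$ is at least the upper limit of the approximating volumes. Every $Z_l$ converges as well, so the right-hand sides converge by (M1). $\blacksquare$

Lemmas 2–5 use the assumptions and notation of Section 3.2. For $i\in J\cup R$, let $A_i^\theta=A_i\cap F_i$. Since $h_{K_i}(\theta)>0$, we have $F_i=Conv(A_i^\theta)$. We associate *generators* with each such $i$:

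- For $i\in R$, they are the points of $A_i^\theta$.
- For $i\in J$, fix $a_i\in A_i^\theta$. The generators are the differences $a-a_i$ for $a\in A_i^\theta\setminus\{a_i\}$.

Let $E_i$ be their span. Then $F_i\subseteq E_i$ for $i\in R$, and $F_i\subseteq a_i+E_i$ for $i\in J$.

**Lemma 2.** *If $R\ne\emptyset$, the generators are linearly independent. Consequently, for $R'\subseteq R$ with $|R'|=r'$,*
$$\dim\sum_{i\in J\cup R'}E_i\le m-(r-r').$$

*Proof.* The generators are a subset of the vectors obtained from the points of the $A_i$ by an invertible integer change of variables. So their coordinates are algebraically independent, and any $m$ or fewer of them are linearly independent.

Suppose that there are more than $m$ generators. Choose $m+1$ of them, including one from $R$. Each chosen $x$ satisfies $\theta\cdot x=e_x$, where $e_x=1$ for generators from $R$ and $e_x=0$ otherwise. Thus the matrix with rows $(x,e_x)$ is singular. But some $e_x$ is $1$, so its determinant is a nonzero integer polynomial in the coordinates, a contradiction.

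The dimension bound follows because each $i\in R\setminus R'$ has at least one generator. $\blacksquare$

**Lemma 3.** *There are finitely many critical vectors, and they have distinct directions. Their pockets cover $Z_t\setminus U_s$ up to a null set.*

*Proof.* The set $C_t(\theta)$ depends only on $J$, $R$, and the sets $A_i^\theta$, for which there are finitely many possibilities. If its volume is positive, the generators span $\mathbb R^m$, so the equations $\theta\cdot x=e_x$ determine $\theta$. This proves finiteness. A critical vector satisfies $h_{(t)}(\theta)=1$, so each ray contains at most one.

Let $z\in Z_t\setminus U_s$, and consider the linear program
$$\min\sum_a\lambda_a\quad\text{subject to}\quad\sum_a\lambda_aa=z,\qquad\lambda\ge0,\qquad u_i:=\sum_{a\in A_i}\lambda_a\le1\ \text{ for all }i.$$
By (1), it is feasible and its value is at most $t$. Take an optimal $\lambda$, and an optimal multiplier $\theta$ for the equality constraint. By duality, $\lambda$ minimizes $\sum_a\lambda_a(1-\theta\cdot a)$ subject to the remaining constraints.

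It follows that $u_i=1$ for $i\in J$ and $u_i=0$ for $i\notin J\cup R$. Moreover, $\lambda$ is supported on the sets $A_i^\theta$. Therefore $j+\sum_{i\in R}u_i\le t$ and $z\in C_t(\theta)$.

If $j=t$ or $j+r\le s$, then at most $s$ of the $u_i$ are nonzero, contradicting $z\notin U_s$. So either $\theta$ is critical, or $z$ lies in one of finitely many sets of volume zero. $\blacksquare$

**Lemma 4.** *Let $\theta$ be critical, and write $C_l=C_l(\theta)$.*

*(a) If $I$ has $m$ entries, all at most $s$, and its entries above $j$ are distinct, then $V(C_I)=0$.*

*(b) Let $j<n\le s$. If $T$ has $m-1$ entries, all in $[j,s]$, and its entries above $n$ are distinct, then*
$$V(C_n,C_T)-V(C_{n-1},C_T)=\frac{v(C_T^\theta)}{m\|\theta\|}.$$

*(c) For $j\le l\le s$, we have $C_l^\theta\subseteq Z_l^\theta$.*

*Proof.* **(a)** At most $s-j\le r-1$ entries exceed $j$. So at least $m-r+1$ arguments equal $C_j$. By Lemma 2, $\dim C_j\le m-r$, and (M2) applies.

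**(b)** For $i\in R$, let $g_i(\nu)=\max(0,h_{F_i}(\nu))$. Let $g(\nu)$ be the $(n-j)$-th largest of these numbers. Applying (1) to the sets $Conv(\{0\}\cup F_i)$ for $i\in R$ shows that $h_{C_n}-h_{C_{n-1}}=g$. By (M3),
$$V(C_n,C_T)-V(C_{n-1},C_T)=\frac1m\sum_\nu g(\nu)\,v(C_T^\nu).$$
For $\nu=\theta/\|\theta\|$, every $g_i(\nu)$ equals $1/\|\theta\|$, which gives the claimed value. We show that every other term vanishes.

Fix another unit vector $\nu$ with $g(\nu)>0$. Let $R'=\{i\in R\mid g_i(\nu)\ge g(\nu)\}$ and $r'=|R'|$, so that $j+r'\ge n$. Consider $l\in[j,j+r']$ and a point of $C_l^\nu$, with weights $u_i$ as in the definition of $C_l$.

These weights satisfy $\sum_{i\in R'}u_i=l-j$. Otherwise, some $i\in R'$ has $u_i<1$. We could then increase the value of $\nu$ by raising $u_i$, using either unspent budget or weight taken from $R\setminus R'$. In particular, $u_i=0$ on $R\setminus R'$.

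Thus $C_l^\nu$ lies in a translate of $E'=\sum_{i\in J\cup R'}E_i$, and $\theta$ takes the constant value $\sum_{i\in J}h_{K_i}(\theta)+l-j$ on it. So $C_l^\nu$ lies in a translate of $E'\cap\theta^\perp$. Since $\theta$ equals $1$ on the generators from $R'$, Lemma 2 gives
$$\dim(E'\cap\theta^\perp)\le m-(r-r')-1.$$
There are two cases.

- **$r'<r$.** The entries of $T$ above $j+r'$ are distinct and at most $s\le j+r-1$. So there are at most $r-r'-1$ of them. At least $m-(r-r')$ entries remain, and their faces lie in translates of $E'\cap\theta^\perp$. By (M2), $v(C_T^\nu)=0$.
- **$r'=r$.** Every entry of $T$ is at most $j+r'$, so all $m-1$ faces lie in translates of $\theta^\perp\cap\nu^\perp$. Since $g(-\theta)=0$, the vector $\nu$ is not parallel to $\theta$. This subspace therefore has dimension $m-2$, and (M2) gives $v(C_T^\nu)=0$.

**(c)** By (1), $C_l\subseteq Z_l$. Since $j\le l<j+r$, the maximum of $\theta$ over either set is $\sum_{i\in J}h_{K_i}(\theta)+l-j$. $\blacksquare$

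**Lemma 5.** *$\mathbb E\,\pi(I_1)=t^m$ and $\mathbb E\,\pi(I_2)=\gamma_{m,t}(s)\,t^m$.*

*Proof.* For an integer $c$, let $\pi_c(I)=\prod_q(l_q-c)_+$. A balanced step preserves the expectation of $\pi_c$. Indeed, if $l\le c\le b$, then $T$ contains $c$, so $\pi_c$ vanishes before and after the step. Otherwise, $x\mapsto(x-c)_+$ is affine on $[l-1,b+1]$, and the inserted entry has mean $l$. Taking $c=0$ proves the first claim.

Next, consider the uncapped process, which takes balanced steps until no entry is repeated. Couple it with our process so that they agree up to $I_1$. Its final state is $(b^*,\dots,b^*-m+1)$ for a random $b^*$, and the largest entry of $I_2$ is $\min(b^*,s)$. Conservation of $\mathbb E\,\pi_c$ gives, for every integer $c$,
$$\mathbb E\binom{(b^*-c)_+}m=\frac{(t-c)_+^m}{m!}.$$
Multiplying $\sum_{n\ge0}\binom nmx^n=x^m/(1-x)^{m+1}$ by $(1-x)^m$ shows that, for every integer $n$,
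$$\sum_{q=0}^m(-1)^q\binom mq\binom{(n-q)_+}m=\mathbf 1_{\{n\ge m\}}.$$
Setting $n=b^*-c$ and taking expectations yields $\Pr[b^*\ge c+m]=\Phi_m(t-c)$. Finally,
$$\pi(I_2)=m!\binom{\min(b^*,s)}m=m!\sum_{c=0}^{s-m}\binom{c+m-1}{m-1}\mathbf 1_{\{b^*\ge c+m\}}.$$
Taking expectations and comparing with (3) proves the second claim. $\blacksquare$

**Lemma 6.** *For any partition of the coordinates of $X$ into blocks of size at most $d$, the probability that all block sums are at most $1/t$ is at least $\rho_d(m,t)$.*

*Proof.* Suppose that two blocks have sizes $\alpha$ and $\beta$ with $d>\alpha\ge\beta\ge1$. We show that moving one coordinate from the second block to the first does not increase the probability. Each such move increases the sum of the squared block sizes, so repeated moves end at the block sizes that define $\rho_d$.

Condition on the total $S$ of these two blocks and on all other block sums. The move leaves these quantities unchanged. Since $X$ has a Dirichlet law, the first block's share of $S$ is independent of them. This share is $\text{Beta}(\alpha,\beta)$ before the move and $\text{Beta}(\alpha+1,\beta-1)$ after it, where the latter is the constant $1$ if $\beta=1$.

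Let $x=1/(tS)$. Both block sums are at most $1/t$ exactly when the share lies in $[1-x,x]$. This is certain if $x\ge1$ and impossible if $x<1/2$, so assume that $1/2\le x<1$.

For $0<y<1$, we have $\Pr[\text{Beta}(\alpha,\beta)\le y]=\Pr[\text{Bin}(\alpha+\beta-1,y)\ge\alpha]$. Hence the move decreases the conditional probability by
$$\binom{\alpha+\beta-1}\alpha\Big(x^\alpha(1-x)^{\beta-1}-(1-x)^\alpha x^{\beta-1}\Big).$$
This is nonnegative because $x\ge1-x$ and $\alpha\ge\beta$. $\blacksquare$
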